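# THE SHARP REGRET CONSTANT AND THE EFFECTIVE NUMBER OF STATES OF MARKOV JUMP AFFINE MODELS

Claude

*Autonomous unpublished manuscript*

**Abstract**—Baltaoglu, Tong, and Zhao showed that quadratic regulation and revenue maximization for an unknown Markov jump affine model have minimax regret of order $\sqrt T$. Here the leading constant is determined. With $n$ inputs, $K$ states, and unknown noise laws having a bounded moment of order $q>4/3$, the minimax regret is $(1+o(1))\,nL\sqrt{KT/I_q}$. The scale $L$ is explicit, and $I_q$ is the least Fisher information under a unit $q$th moment. This holds for revenue maximization and for regulation with more outputs than inputs. In both cases, for each irreducible transition matrix $P$, the regret is governed by an effective number of states $\kappa(P)\le\operatorname{rank}P$ in place of $K$, up to factors that depend only on the conditioning. For square regulation with $K\ge2$, the worst-case constant is determined within a factor $\sqrt3$.

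**Index Terms**—Online learning, Markov jump models, dynamic pricing, minimax regret, adaptive estimation, van Trees inequality.

## I. INTRODUCTION

This paper studies a decision maker who repeatedly sets the input of an affine system whose unknown coefficients switch with a Markov chain. A retailer pricing several products under changing market conditions is one example. Performance is measured by regret, the cost accumulated over $T$ periods beyond that of a decision maker who knows the model.

The optimal regret is known to have order $\sqrt T$ [1]. The same order occurs with a single state, so it does not tell us how much the jumps cost, which chains are hard, or which noise is worst. We answer these questions through the coefficient of $\sqrt T$.

### A. Related Work

For one state and a square invertible system, regulation has logarithmic regret [2], [3]. For one-state revenue maximization, Keskin and Zeevi [4] proved a lower bound of order $\sqrt T$ and matched it up to a logarithm.

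Baltaoglu, Tong, and Zhao [1] introduced the model studied here and established the order $\sqrt T$ for both objectives. Their policy, MSPSA, needs a lower bound on the curvature of the cost. Their analysis assumes four noise moments for regulation and two for revenue, and the resulting upper constant grows exponentially in $n$. Their lower bound uses the single chain $p_{ij}=1/K$.

With scalar feedback, smooth strongly convex optimization has regret of order $n\sqrt T$ [5], [6]. These results leave the constant open, and their lower bounds do not cover vector outputs. Rates are also known for contextual pricing [7], for Markov jump systems with dynamics [8], and for structured linear-quadratic control [9].

Sharp constants are known in a few other models. Yu et al. [10] obtain one for the final error in quadratic bandits, and Jia [11] identifies a local minimax value in continuous-time control. Closest to this paper is Gradina [12], who finds the sharp local $\sqrt T$ constant in a scalar one-state model and attains it under Gaussian noise. There, by assumption, only the randomized part of the input carries information. In our model every variation of the input is informative, observations are shared between states, and the noise laws are unknown.

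### B. Summary of Results

The main result replaces the $\Theta(\sqrt T)$ of [1] by

$$
\mathcal R_T^*=(1+o(1))\,nL\sqrt{KT/I_q}
$$

(Theorems 4 and 5). As in [1], the worst case ranges over coefficients, transition matrices, and noise laws. The policy that attains it knows neither the moment order, the noise scale, nor the curvature.

The second result treats each irreducible chain separately (Theorems 2, 3, and 5). The factor $K$ is then replaced by a quantity $\kappa(P)$ that measures the dependence between consecutive states. It equals $K$ for a deterministic cycle and $1$ for the chain used in the lower bound of [1].

Two gaps remain. For square regulation, the worst-case constant is found only within $\sqrt3$, and the chainwise lower bound needs a condition on $P$. For a general fixed chain, the two bounds differ by a factor depending on the conditioning. All statements are asymptotic in $T$, with the other quantities fixed. The exact constant uses knowledge of $T$ and $K$; Corollary 1 removes this at the price of an absolute factor.

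Several tools are borrowed. Random sign perturbations come from Spall [13], probing around a pilot estimate appears in [7], and spending the probing budget early appears in [12], [14]. Least favorable Fisher information is due to Huber [15]. Learning the score function follows Bickel [16], with the criterion of Cox [17]. The lower bound develops the van Trees method [18] used in [1], [4]. To make it sharp, we treat the average input as an estimator and let the directions of differentiation depend on the data.

## II. PROBLEM FORMULATION

Let $s_t$ be an exogenous Markov chain on $\{1,\dots,K\}$ with transition matrix $P=[p_{ij}]$. At time $t$ the decision maker knows $s_0,\dots,s_{t-1}$ and all earlier outputs. It chooses $x_t\in\mathbb R^n$, possibly at random, and then observes $s_t$ and

$$
y_t=A_{s_t}x_t+b_{s_t}+w_t\in\mathbb R^m .
$$

Given the states, the $w_t$ are independent with mean-zero laws $f_{s_t}$. The matrices $A_j$ and $P$, the vectors $b_j$, and the laws $f_j$ are unknown. For some $q>4/3$ and some norm $N$ on $\mathbb R^m$, we assume

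$$
\big(\mathbb E_{f_j}|u^\top w|^q\big)^{1/q}\le N(u)\qquad\text{for all }u,j. \tag{1}
$$

No density or symmetry is required. By Minkowski's inequality, the coordinatewise moment conditions of [1] are exactly (1) with $N=\sigma_w\|\cdot\|_1$, taking $q=4$ for regulation and $q=2$ for revenue.

For a loss $\ell(x,y)$, put $J_i(x)=\sum_jp_{ij}\ell(x,A_jx+b_j)$. For both losses below, this is the expected loss after state $i$ with an input-independent noise term removed. It has the form

$$
J_i(x)=J_i(x_i^*)+\|x-x_i^*\|_{H_i}^2,\qquad H_i\succ0,
$$

where $\|z\|_H^2=z^\top Hz$. The regret is

$$
\mathcal R_T=\mathbb E\sum_{t=1}^T\|x_t-x^*_{s_{t-1}}\|^2_{H_{s_{t-1}}}.
$$

Fix $0<a<\bar a$, $\bar b>0$, and a known compact convex set $\Pi$ with nonempty interior. An instance is *admissible* if it satisfies (1) and the coefficient bounds of Section III-A or IV-A, and every $x_i^*$ lies in $\Pi$. Let $\mathcal R_T^*$ be the infimum over policies of the supremum of $\mathcal R_T$ over admissible instances and initial states. Define $\mathcal R_T^*(P)$ likewise with $P$ fixed.

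The results involve one quantity for the noise and one for the chain. The Fisher information of a law $F$ on $\mathbb R$ is

$$
I(F)=\sup_{\psi\in C_c^1}\int(2\psi'-\psi^2)\,dF. \tag{2}
$$

It equals $\int f'^2/f$ if $F$ has an absolutely continuous density $f$, and is infinite otherwise [15, Ch. 4, Theorem 4.2]. Set

$$
I_q=\inf\Big\{I(F):\int|\xi|^q\,dF\le1\Big\}
=4\Big(\frac2q\Big)^{2/q}\Big(\frac{qE_q}{q+2}\Big)^{1+2/q}, \tag{3}
$$

where $E_q>0$ is the lowest eigenvalue of $-d^2/d\xi^2+|\xi|^q$. To obtain the formula, apply the Rayleigh principle to dilates of $\sqrt f$:

$$
E_q\le\min_{s>0}\Big\{\frac{I(F)}{4s^2}+s^q\int|\xi|^q\,dF\Big\}.
$$

Equality holds for dilates of the ground state. The ground state is even, and it is log-concave because the potential is convex [19, Sec. 6]. Thus an even log-concave density attains (3).

For an irreducible $P$ with stationary law $\pi$, define the *effective number of states*

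$$
\kappa(P)=\min_\nu\sum_j\frac{\omega_j}{(\nu P)_j},\qquad \omega_j=\sum_i\pi_ip_{ij}^2, \tag{4}
$$

where $\nu$ ranges over probability vectors. Its logarithm is a variant of Sibson's information of order two [20] between consecutive states, in which the reference law must be a mixture of rows of $P$.

Group the states into *classes* with identical rows. A class $c$ has stationary mass $\pi_c$ and common values $p_{cj}$, $H_c$, and $x_c^*$. Two classes *overlap* if the supports of their rows intersect. Let $d(P)$ be the largest number of other classes that overlap a given class. If $d(P)=0$, then

$$
\kappa(P)=\min_\nu\sum_c\frac{\pi_c}{\nu_c}=\Big(\sum_c\sqrt{\pi_c}\Big)^2. \tag{5}
$$

Unmarked norms are Euclidean or operator norms. All $O(\cdot)$ and $o(\cdot)$ terms are uniform over admissible instances, except that they may depend on $P$ when $P$ is fixed. We write $\Lambda=\log T$. The symbol $\eta$ denotes a positive deterministic quantity, changing between occurrences, that is $O(\Lambda^{-k})$ for every $k$.

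## III. ONLINE LEARNING FOR QUADRATIC REGULATION

We first identify the scale $L$. We then present a policy, bound its regret, and prove the lower bounds.

### A. Optimal Input and the Scale of Regret

Here $\ell(x,y)=\|y-y^*\|^2$ for a known target $y^*$, and $m\ge n$. The singular values of each $A_j$ lie in $[a,\bar a]$, and $\|b_j-y^*\|\le\bar b$. For the lower bounds, we assume that $0$ is interior to $\Pi$.

The eigenvalues of $H_i=\sum_jp_{ij}A_j^\top A_j$ lie in $[h_-,h_+]=[a^2,\bar a^2]$. Define

$$
u_{ij}=\nabla_y\ell(x_i^*,A_jx_i^*+b_j),\qquad L=2\bar b\max_{\|u\|=1}N(u).
$$

Since $J_i(x_i^*)+\|x_i^*\|_{H_i}^2=J_i(0)\le\bar b^2$, we have

$$
\sum_jp_{ij}N(u_{ij})^2\le L^2,\qquad N(u_{ij})\le\bar L, \tag{6}
$$

with $\bar L=(1+\bar a/a)L$. Put $\chi=(\bar L/L)\sqrt{h_+/h_-}$, which depends only on $\bar a/a$.

### B. ASP: An Online Learning Policy

The policy is called *adaptive-score probing* (ASP). Each state $i$ has a learner that acts whenever $s_{t-1}=i$. Such a time is a *visit*, and $s_t$ is its *successor*. Learners share their probes within groups. In *separate* ASP each group consists of one learner. In *pooled* ASP all learners form one group.

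Fix affinely independent points $z_0,\dots,z_n\in\Pi$. Fix also a sequence $(\psi_k)$ in $C_c^\infty(\mathbb R)$ that is dense in $C_c^1$ for the norm $\|\psi\|_\infty+\|\psi'\|_\infty$. Let $\Psi_T$ contain those $\psi_k$ with $k\le\Lambda$ for which $|\psi_k|,|\psi_k'|,|\psi_k''|\le\Lambda$. Learner $i$ runs four stages.

**Stage 1: pilot.** Play each $z_k$ for $\lceil T^{0.45}\rceil$ visits. Let $\hat p_{ij}$ be the successor frequencies, and let $\mathcal F_i=\{j:\hat p_{ij}\ge T^{-0.3}\}$. For $j\in\mathcal F_i$, estimate $A_jz_k+b_j$ by the coordinatewise median of the means of $\lceil\Lambda^2\rceil$ equal blocks. Interpolate to obtain $(\hat A_{ij},\hat b_{ij})$.

Let $\hat H_i$ be half the Hessian, and $\hat x_i$ the minimizer over $\Pi$, of $\sum_{j\in\mathcal F_i}\hat p_{ij}\ell(x,\hat A_{ij}x+\hat b_{ij})$. Set $\hat u_{ij}=\nabla_y\ell(\hat x_i,\hat A_{ij}\hat x_i+\hat b_{ij})$.

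**Stage 2: score selection.** Play $\hat x_i$ for $\lceil T^{0.45}\rceil$ visits. For $j\in\mathcal F_i$, choose an orthonormal basis $v_1,\dots,v_m$ with $\hat u_{ij}=\|\hat u_{ij}\|v_1$. For each basis vector $v$, define the residual

$$
r_t^{ijv}=v^\top(y_t-\hat A_{ij}x_t-\hat b_{ij}).
$$

Choose $\psi_{ijv}\in\Psi_T$ to maximize the average of $(2\psi'-\psi^2)(r_t^{ijv})$ over this stage's visits with successor $j$. Call the maximum $\hat I_{ijv}$, and set $\hat V_{ij}=\|\hat u_{ij}\|^2/\hat I_{ijv_1}$.

**Stage 3: probing.** Wait at $\hat x_i$ until the group $\mathcal G$ has finished Stage 2. The group then chooses a design $S=(S_k)_{k\in\mathcal G}$ with

$$
\Lambda^{-1}\sqrt T\,\mathrm{Id}\preceq S_k\preceq\Lambda\sqrt T\,\mathrm{Id}. \tag{7}
$$

The predicted regret per later visit is

$$
\hat W_i(S)=\frac14\sum_{j\in\mathcal F_i}\hat p_{ij}^2\hat V_{ij}\operatorname{tr}(\hat H_i^{-1}\hat F_j^{-1}),\qquad
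\hat F_j=\sum_{k\in\mathcal G}\hat p_{kj}S_k .
$$

Separate ASP takes

$$
S_i=\tfrac12\sqrt{(\hat V_i+1/\Lambda)\tau}\;\hat H_i^{-1},\qquad
\hat V_i=\sum_{j\in\mathcal F_i}\hat p_{ij}\hat V_{ij},\qquad \tau=T/K. \tag{8}
$$

Pooled ASP minimizes

$$
\sum_i\big[\operatorname{tr}(\hat H_iS_i)+\hat\pi_iT\,\hat W_i(S)\big] \tag{9}
$$

subject to (7), where $\hat\pi$ is the stationary law of $[\hat p_{ij}]$.

For $M=\lceil\Lambda^2\sqrt T\rceil$ visits, play $\hat x_i+\Delta_t$. Here $\Delta_t=(S_i/M)^{1/2}\epsilon_t$, and the $\epsilon_t$ are independent and uniform on $\{\pm1\}^n$. Then wait at $\hat x_i$ until the group has finished probing.

Let $\mathcal P_j$ be the set of the group's probing times with successor $j$. For $j\in\mathcal F_i$ and each basis vector $v$, let $\hat\beta$ be the zero in $\{\|\beta\|\le e^{-\sqrt\Lambda}\}$ of

$$
\Phi(\beta)=\sum_{t\in\mathcal P_j}\Delta_t\,\psi_{ijv}(r_t^{ijv}-\beta^\top\Delta_t).
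$$

Define $\tilde A_{ij}$ by $\tilde A_{ij}^\top v=\hat A_{ij}^\top v+\hat\beta$. For $j\notin\mathcal F_i$, set $\tilde A_{ij}=0$.

**Stage 4: tracking.** Start from $x^{(0)}=\hat x_i$. In epoch $r=0,1,\dots$, play $x^{(r)}$ for five blocks of $2^r$ visits. Let $\hat g_r$ be the coordinatewise median of the five block means of

$$
\nabla_x\ell(x_t,y_t)+\tilde A_{is_t}^\top\nabla_y\ell(x_t,y_t). \tag{10}
$$

Let $x^{(r+1)}$ be the projection of $x^{(r)}-(2\hat H_i)^{-1}\hat g_r$ onto $\Pi$ in the norm $\|\cdot\|_{\hat H_i}$.

If a required quantity is undefined, $\hat H_i$ is not positive definite, or (7) fails, the learner plays $z_0$ thereafter while its stage counter continues to run. All inputs are therefore within distance $\sqrt{n/\Lambda}$ of $\Pi$. ASP uses none of $q,N,a,\bar a,\bar b$.

### C. Regret Analysis for ASP

Let $T_i$ be the number of visits to $i$ up to time $T$. The following lemma shows that the prediction made in Stage 3 bounds the regret to first order.

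**Lemma 1.** *Consider separate ASP, or pooled ASP with a fixed irreducible $P$. There is an event $\mathcal E$ of probability $1-O(1/T)$ on which*

$$
|\hat p_{ij}-p_{ij}|\le\eta,\qquad \|\hat H_i-H_i\|\le\eta,\qquad \hat W_i(S)=O(\Lambda/\sqrt T),
$$

$$
\hat V_{ij}\le N(u_{ij})^2/I_q+o(1)\qquad(j\in\mathcal F_i).
$$

*Moreover,*

$$
\mathcal R_T\le\sum_i\mathbb E\Big[1_{\mathcal E}\big(\operatorname{tr}(\hat H_iS_i)+T_i\hat W_i(S)\big)\Big]+o(\sqrt T). \tag{11}
$$

*Proof:* The proof is in the Appendix. ∎

**Theorem 1.** *Uniformly over all admissible instances, including reducible and slowly mixing chains, separate ASP satisfies*

$$
\mathcal R_T\le(1+o(1))\,nL\sqrt{KT/I_q}.
$$

*Proof:* On $\mathcal E$, (6) gives $\hat V_i\le L^2/I_q+o(1)$. A group of one has $\hat F_j=\hat p_{ij}S_i$, so (8) yields

$$
\operatorname{tr}(\hat H_iS_i)+T_i\hat W_i(S)\le\frac n2\sqrt{\hat V_i+1/\Lambda}\,\Big(\sqrt\tau+\frac{T_i}{\sqrt\tau}\Big). \tag{12}
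$$

Sum over $i$, using $\sum_iT_i=T=K\tau$. ∎

**Corollary 1.** *A policy that knows neither $T$ nor $K$ has worst-case regret at most $(2+\sqrt2+o(1))\,nL\sqrt{KT/I_q}$.*

*Proof:* Restart each separate learner at its visit number $2^k$, with both its horizon and $\tau$ set to $2^k$. The proof of Lemma 1 applies unchanged to a lone learner that receives a visit in every period. By (12), a full run therefore costs at most $(1+o(1))nL\sqrt{2^k/I_q}$ as $k\to\infty$. By the strong Markov property, this bound also holds conditionally on the run being started. Finally,

$$
\sum_i\sum_{k:\,2^k\le T_i}2^{k/2}\le(2+\sqrt2)\sum_i\sqrt{T_i}\le(2+\sqrt2)\sqrt{KT}.\qquad∎
$$

Pooling helps because a probe made after one state also informs every learner that has the same successor.

**Theorem 2.** *For every irreducible $P$, pooled ASP satisfies, without knowing $P$,*

$$
\mathcal R_T\le(1+o(1))\,nL\sqrt{T/I_q}\;\min\Big\{\chi\sqrt{\kappa(P)},\ \sum_c\sqrt{\pi_c}\Big\}.
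$$

*Proof:* A finite irreducible chain has $\mathbb E(T_i-\pi_iT)^2=O(T)$, and $|\hat\pi_i-\pi_i|\le\eta$ on $\mathcal E$. Replacing $T_i$ by $\hat\pi_iT$ in (11) therefore costs $o(\sqrt T)$. What remains is the minimum of (9).

Compare this minimum with the design $\sqrt T S_i^0$, where the eigenvalues of $S_i^0$ lie in a fixed compact subset of $(0,\infty)$. That design satisfies (7) for large $T$. With $F_j^0=\sum_ip_{ij}S_i^0$, Lemma 1 gives

$$
\frac{\mathcal R_T}{\sqrt T}\le\sum_i\operatorname{tr}(H_iS_i^0)+\frac1{4I_q}\sum_{i,j}\pi_ip_{ij}^2N(u_{ij})^2\operatorname{tr}\big(H_i^{-1}(F_j^0)^{-1}\big)+o(1).
$$

First take $S_i^0=s\nu_i\,\mathrm{Id}$ for a positive probability vector $\nu$. The two sums total at most

$$
nh_+s+\frac{n\bar L^2}{4I_qh_-s}\sum_j\frac{\omega_j}{(\nu P)_j}.
$$

Optimizing $s$ and letting $\nu$ approach a minimizer of (4) gives the first bound.

Next take $S_i^0=L\sqrt{\pi_c}\,H_c^{-1}/(2|c|\sqrt{I_q})$ for $i\in c$. Then $F_j^0\succeq p_{cj}|c|S_i^0$. By (6), each of the two terms is at most $nL\sum_c\sqrt{\pi_c}/(2\sqrt{I_q})$. This gives the second bound. ∎

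### D. A Lower Bound on the Regret

The next bound applies to all policies, including those that know $P$ and the noise law and that use unbounded inputs.

**Theorem 3.** *Let $P$ be irreducible. Suppose that $m>n$, or that $m=n$ and $P\varsigma=0$ for some $\varsigma\in\{\pm1\}^K$. Then*

$$
\mathcal R_T^*(P)\ge(1-o(1))\max\Big\{\frac18,\ 1-\frac{d(P)}n\Big\}\,nL\sqrt{\kappa(P)T/I_q}.
$$

*Proof:* The proof is in the Appendix. ∎

**Theorem 4.** *If $m>n$, then for every $K\ge1$,*

$$
\lim_{T\to\infty}\frac{\mathcal R_T^*}{\sqrt T}=nL\sqrt{K/I_q}. \tag{13}
$$

*If $m=n$ and $K\ge2$, all limit points of $\mathcal R_T^*/\sqrt T$ lie between $nL\sqrt{\lfloor K/2\rfloor/I_q}$ and $nL\sqrt{K/I_q}$. For every $P$ covered by Theorem 3 with $d(P)=0$,*

$$
\lim_{T\to\infty}\frac{\mathcal R_T^*(P)}{\sqrt T}=nL\sqrt{\kappa(P)/I_q}. \tag{14}
$$

*Proof:* Theorems 2 and 3, together with (5), give (14). Theorem 1 gives the other upper bounds. The deterministic cycle has $d=0$ and $\kappa=K$, which proves (13).

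For $m=n$, arrange $\lfloor K/2\rfloor$ pairs of states in a cycle, and move at each step to a uniformly chosen member of the next pair. A leftover state is never entered. This chain has $d=0$ and $\kappa=\lfloor K/2\rfloor$. Assigning opposite signs within each pair gives $P\varsigma=0$. ∎

## IV. ONLINE LEARNING FOR REVENUE MAXIMIZATION

### A. Optimal Input and the Scale of Regret

Now $m=n$ and $\ell(x,y)=-x^\top y$. The coefficients satisfy

$$
-\tfrac12(A_j+A_j^\top)\succeq a\,\mathrm{Id},\qquad\|A_j\|\le\bar a,\qquad\|b_j\|\le\bar b.
$$

The eigenvalues of $H_i=-\frac12\sum_jp_{ij}(A_j+A_j^\top)$ lie in $[h_-,h_+]=[a,\bar a]$. Every optimal input lies in the ball $\{\|x\|\le\bar b/(2a)\}$, so we take $\Pi$ inside that ball. Since $u_{ij}=-x_i^*$, (6) holds with

$$
L=\bar L=\max_{x\in\Pi}N(x),\qquad\text{and hence}\qquad\chi=\sqrt{\bar a/a}.
$$

### B. ASP Performance and Regret Lower Bound

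ASP was stated in terms of $\ell$ and needs no change. The statistic (10) becomes $-y_t-\tilde A_{is_t}^\top x_t$.

**Theorem 5.** *For revenue maximization, Theorems 1 and 2 and Corollary 1 hold. The limit (13) holds for all $n,K\ge1$. For every irreducible $P$,*

$$
\max\Big\{\frac18,\ 1-\frac{d(P)}n\Big\}-o(1)\le\frac{\mathcal R_T^*(P)}{nL\sqrt{\kappa(P)T/I_q}}\le\sqrt{\frac{\bar a}a}+o(1),
$$

*and the ratio tends to one if $d(P)=0$.*

*Proof:* The Appendix proves Lemma 1 and Theorem 3 for both losses, with no sign condition in the revenue case. The proofs of Theorems 1 and 2, Corollary 1, (13), and (14) use only these two results, (5), (6), and the eigenvalue bounds on $H_i$. ∎

## V. EXAMPLES

### A. The Noise Classes of Baltaoglu, Tong, and Zhao

We have $E_2=1$ and, numerically, $E_4\approx1.06036$ [21]. Thus $I_2=1$ and $I_4\approx1.6811$. Under the moment conditions of [1], the limit of $\mathcal R_T^*/\sqrt T$ is

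$$
n\sigma_w\sqrt K\max_{x\in\Pi}\|x\|_1
$$

for revenue maximization. For regulation with $m>n$, it is

$$
2I_4^{-1/2}\,n\bar b\sigma_w\sqrt{mK}\approx1.5425\,n\bar b\sigma_w\sqrt{mK}.
$$

The noise that attains the latter value comes from the ground state of the quartic oscillator and is not Gaussian.

### B. The Effective Number of States

Every irreducible chain satisfies

$$
1\le\Big(\sum_j\sqrt{\omega_j}\Big)^2\le\kappa(P)\le\sum_{i,j}\frac{\pi_ip_{ij}^2}{\pi_j}\le\operatorname{rank}P. \tag{15}
$$

The first inequality follows from $\omega_j\ge\pi_j^2$, the second from Cauchy–Schwarz, and the third from the choice $\nu=\pi$. The last sum is the squared Hilbert–Schmidt norm of $P$ on $L^2(\pi)$, where all its singular values are at most one.

Consider a chain that stays put with probability $\gamma<1$ and otherwise draws a uniform state. The two bounds adjacent to $\kappa(P)$ in (15) coincide, giving

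$$
\kappa(P)=1+\gamma^2(K-1).
$$

For $\gamma\le K^{-1/2}$, the coefficient of $\sqrt T$ is therefore bounded independently of the number of states.

## VI. CONCLUSION

For revenue maximization and for regulation with $m>n$, Markov jumps multiply the worst-case regret by exactly $\sqrt K$. For a given chain, the factor is of order $\sqrt{\kappa(P)}$. The noise class enters through its scale and its least Fisher information, and the policy needs to know neither. The exact constants for square regulation and for general chains with overlapping rows remain open.

## APPENDIX

### Proof of Lemma 1

Give each learner, for each stage and for waiting, an infinite list of independent triples consisting of a successor, a noise vector, and a sign vector. Each visit uses the next triple of the appropriate list. This reproduces the law of the system.

All estimates are functions of the lists, so they are defined even if the horizon ends first. Regret per period is nonnegative, so we may charge Stages 1–3 in full. Let $\mathcal H$ be generated by the lists of Stages 1 and 2 and by the successors in all lists. Stage lengths are deterministic and waiting times depend only on the states, so $T_i$ is $\mathcal H$-measurable.

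For independent centered variables and $1\le r\le2$, we have $\mathbb E|\sum X_k|^r\le2\sum\mathbb E|X_k|^r$ [22]. Hence a mean $\bar X$ of $k$ such variables with bounded $q$th moments satisfies

$$
\mathbb E|\bar X|=O(k^{-\delta}),\qquad\delta=1-\frac1{\min(q,3/2)}\in\Big(\frac14,\frac13\Big]. \tag{16}
$$

*Step 1: the pilot.* Consider the $n+1$ pilot batches, the Stage 2 batch, and the probing batch. By Bernstein's inequality, with probability $1-O(1/T)$, the frequency of every $j$ in each batch of learner $i$ differs from $p_{ij}$ by at most

$$
T^{-0.07}\max(p_{ij},T^{-0.3}). \tag{17}
$$

Then $p_{ij}\ge T^{-0.3}/2$ for $j\in\mathcal F_i$, and $p_{ij}\le2T^{-0.3}$ otherwise. For large $T$, each $j\in\mathcal F_i$ occurs at least $T^{0.15}/4$ times per batch, so the pilot blocks have size at least $T^{0.14}$.

Condition on the successors. By (16) and Markov's inequality, each block mean has error $O(T^{-0.035})$ with probability at least $3/4$. The median has that accuracy except with probability $e^{-\Lambda^2/8}$. Consequently,

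$$
\hat A_{ij}-A_j,\quad\hat b_{ij}-b_j,\quad\hat H_i-H_i,\quad\hat x_i-x_i^*,\quad\hat u_{ij}-u_{ij}\quad\text{are }O(T^{-0.035}). \tag{18}
$$

For $\hat x_i$, we used that it is the $\hat H_i$-projection of the unconstrained plug-in minimizer onto a convex set containing $x_i^*$.

*Step 2: the scores.* A Stage 2 residual equals $v^\top w_t+O(T^{-0.035})$. For $\psi\in\Psi_T$, the function $2\psi'-\psi^2$ and its derivative are $O(\Lambda^2)$. Condition on Stage 1 and the successors, and apply Hoeffding's inequality with a union bound. With probability $1-O(1/T)$, every Stage 2 average is within $\eta$ of $\mathbb E_{f_j}(2\psi'-\psi^2)(v^\top w)$. Let $\mathcal E\in\mathcal H$ be the intersection of this event with those of Step 1.

Consider the pairs $(F,s)$ with $\int|\xi|^qdF\le s^q$ and with $s$ in the range of $N$ on the unit sphere. They form a compact set under weak convergence. The functions $s^2\int(2\psi_k'-\psi_k^2)\,dF$ are continuous on this set. By (2) and scaling, their supremum over $k$ is $s^2I(F)\ge I_q$.

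By compactness, for each $\varepsilon>0$ the maximum of finitely many of these functions exceeds $I_q-\varepsilon$ everywhere. Every finite set of the $\psi_k$ is eventually contained in $\Psi_T$. Thus, uniformly on $\mathcal E$,

$$
\hat I_{ijv}\ge(1-o(1))\,I_q/N(v)^2. \tag{19}
$$

Together with (18), this proves the bound on $\hat V_{ij}$. It follows that (8) satisfies (7) for large $T$. Since $\hat F_j\succeq\hat p_{ij}S_i$, it also follows that $\hat W_i=O(\Lambda/\sqrt T)$.

*Step 3: the slopes.* Work conditionally on $\mathcal H$, on the event $\mathcal E$. Fix $i$, $j\in\mathcal F_i$, and $v$. Write $\psi=\psi_{ijv}$ and

$$
D=\mathbb E_{f_j}\psi'(v^\top w),\qquad F_j=\sum_{k\in\mathcal G}p_{kj}S_k,\qquad n_j=\sqrt T\sum_{k\in\mathcal G}p_{kj}\ge T^{0.2}/2.
$$

Step 2 gives

$$
\hat I_{ijv}\le2D-\mathbb E_{f_j}\psi^2(v^\top w)+\eta, \tag{20}
$$

so $D$ is bounded away from zero by (19). By (7), $\|F_j^{-1}\|\le\Lambda/n_j$. By (17), $|\mathcal P_j|=O(\Lambda^2n_j)$, and both $\hat F_j$ and $\sum_{t\in\mathcal P_j}\mathbb E[\Delta_t\Delta_t^\top\mid\mathcal H]$ equal $F_j+O(\eta n_j)$.

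Let $\beta^\circ=(A_j-\hat A_{ij})^\top v$. For $t\in\mathcal P_j$,

$$
r_t^{ijv}-\Delta_t^\top\beta^\circ=v^\top w_t+\mu_t,\qquad
\mu_t=v^\top\big((A_j-\hat A_{ij})\hat x_{s_{t-1}}+b_j-\hat b_{ij}\big).
$$

The shift $\mu_t$ is $\mathcal H$-measurable and $O(T^{-0.035})$. The probe $\Delta_t$ is centered and independent of $w_t$. Therefore

$$
X_{ijv}=(DF_j)^{-1}\Phi(\beta^\circ)
$$

has conditional mean zero, even for asymmetric noise. Its conditional covariance satisfies

$$
\operatorname{Cov}(X_{ijv}\mid\mathcal H)\preceq(1+\eta)\frac{\mathbb E_{f_j}\psi^2(v^\top w)+\eta}{D^2}F_j^{-1}\preceq\frac{1+\eta}{\hat I_{ijv}}F_j^{-1}. \tag{21}
$$

The last step uses (19), (20), and the inequality $2D-s\le D^2/s$ for $s>0$.

By Hoeffding's inequality, $\Phi(\beta^\circ)$ and $\sum_{t\in\mathcal P_j}\Delta_t\Delta_t^\top\psi'(v^\top w_t)$ are within $O(\Lambda^3\sqrt{n_j})$ of their conditional means. This holds for all $i,j,v$ on an event $\mathcal E'\subset\mathcal E$ of probability $1-O(1/T)$. Since $|\psi''|\le\Lambda$, on $\mathcal E'$ we obtain

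$$
\|X_{ijv}\|=O(\Lambda^4T^{-0.1}),\qquad
\sup_{\|\beta\|\le e^{-\sqrt\Lambda}}\big\|\mathrm{Id}+(DF_j)^{-1}\Phi'(\beta)\big\|\le\eta .
$$

Both $\|\beta^\circ\|$ and $\|X_{ijv}\|$ are $o(e^{-\sqrt\Lambda})$. Hence $\beta\mapsto\beta+(DF_j)^{-1}\Phi(\beta)$ is an $\eta$-contraction of the ball into itself. Thus $\hat\beta$ exists and is unique, and

$$
\big\|(\tilde A_{ij}-A_j)^\top v-X_{ijv}\big\|=\|\hat\beta-\beta^\circ-X_{ijv}\|\le\eta\|X_{ijv}\|. \tag{22}
$$

Define $e_i=\sum_jp_{ij}(\tilde A_{ij}-A_j)^\top u_{ij}$. By (18) and (22), on $\mathcal E'$,

$$
\Big\|e_i-\sum_{j\in\mathcal F_i}p_{ij}\|\hat u_{ij}\|X_{ijv_1}\Big\|\le\eta\sum_{j\in\mathcal F_i}\sum_vp_{ij}\|X_{ijv}\|+O(T^{-0.3}).
$$

By (21), $p_{ij}^2\,\mathbb E[\|X_{ijv}\|^2\mid\mathcal H]=O(\Lambda/\sqrt T)$. The right side therefore has conditional second moment at most $\eta/\sqrt T$. For different $j$, the centered vectors $X_{ijv_1}$ use disjoint probes and are conditionally independent. Adding their covariances and applying Minkowski's inequality gives

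$$
\tfrac14\,\mathbb E\big[1_{\mathcal E'}\|e_i\|^2_{\hat H_i^{-1}}\,\big|\,\mathcal H\big]\le\hat W_i(S)+\eta/\sqrt T\qquad\text{on }\mathcal E. \tag{23}
$$

*Step 4: tracking.* Now condition instead on the lists of Stages 1–3, and work on $\mathcal E'$. At an input $x\in\Pi$, the statistic (10) has bounded $q$th moment and mean

$$
g(x)=2H_i(x-x_i^*)+\sum_jp_{ij}(\tilde A_{ij}-A_j)^\top\nabla_y\ell(x,A_jx+b_j).
$$

Since $\sum_jp_{ij}\|\tilde A_{ij}-A_j\|\le\eta$, this equals $(2\hat H_i+O(\eta))(x-x_i^*)+e_i$.

Put $\zeta_r=\hat g_r-g(x^{(r)})$. Given the earlier epochs, the five block means are independent. A coordinate of $\zeta_r$ exceeds $s$ in absolute value only if three block errors do. By (16), this has probability $O((2^{-r\delta}/s)^3)$. Integrating over $s$ gives $\mathbb E\|\zeta_r\|^2=O(2^{-2r\delta})$.

Projection is nonexpansive, so

$$
\|x^{(r+1)}-x_i^*\|_{\hat H_i}\le\eta\|x^{(r)}-x_i^*\|_{\hat H_i}+\tfrac12\|e_i\|_{\hat H_i^{-1}}+\tfrac12\|\zeta_r\|_{\hat H_i^{-1}}.
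$$

Iterating with $\eta\le1/2$ and using Minkowski's inequality yields

$$
\|x^{(r)}-x_i^*\|_{H_i}\le\tfrac{1+\eta}2\|e_i\|_{\hat H_i^{-1}}+\vartheta_r,\qquad\mathbb E\vartheta_r^2=O(2^{-2r\delta}).
$$

Only epochs with $2^r\le T$ are reached. Square the last bound using $(u+v)^2\le(1+\Lambda^{-2})u^2+(1+\Lambda^2)v^2$. The expected tracking regret of learner $i$ on $\mathcal E'$ is then at most

$$
\frac{1+O(\Lambda^{-2})}4\,\mathbb E\big[1_{\mathcal E'}T_i\|e_i\|^2_{\hat H_i^{-1}}\big]+O(\Lambda^2T^{1-2\delta}).
$$

Because $T_i$ is $\mathcal H$-measurable and $\delta>1/4$, (23) bounds this by $\mathbb E[1_{\mathcal E}T_i\hat W_i(S)]+o(\sqrt T)$.

*Step 5: the remaining costs.* Stages 1 and 2 cost $O(T^{0.45})$. On $\mathcal E$, probing has conditional expected cost

$$
\operatorname{tr}(H_iS_i)+M\|\hat x_i-x_i^*\|_{H_i}^2=\operatorname{tr}(\hat H_iS_i)+o(\sqrt T).
$$

Waiting occurs only in pooled ASP. For a fixed irreducible chain, it lasts $O(M)$ periods in expectation, and each period costs at most $\eta$ on $\mathcal E$. Inputs are bounded, so the complement of $\mathcal E'$ contributes $O(1)$. Summing these costs proves (11). ∎

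### Proof of Theorem 3

We treat both losses. Fix a small $\varepsilon>0$, on which constants may depend, and draw $s_0$ from $\pi$.

*Step 1: the noise.* Add a small independent logistic variable to the minimizer of (3), and rescale so that the $q$th moment is at most one. Convolution preserves log-concavity and does not increase Fisher information. The first two derivatives of a logistic density are bounded by a multiple of that density, and the convolution inherits this property.

We obtain an even positive $C^2$ density $f$ with $I:=I(f)\le(1+\varepsilon)I_q$. The function $\iota=-(\log f)''$ is nonnegative and bounded, and $\int\iota f=I$.

*Step 2: the models.* Choose base coefficients $(A_j^0,b^0)$ strictly inside the coefficient bounds, using some $a'\in(a,\bar a)$.

- For regulation, let $\bar u$ maximize $N$ on the unit sphere. Take $x_0=0$ and $b^0=y^*+(1-\varepsilon)\bar b\bar u$. If $m>n$, take $A_j^0=a'U$ with $U^\top U=\mathrm{Id}$ and $U^\top\bar u=0$. If $m=n$, take $A_j^0=a'\varsigma_j\mathrm{Id}$.
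- For revenue, take $x_0$ interior to $\Pi$ with $N(x_0)\ge(1-\varepsilon)L$. Take $A_j^0=-a'\mathrm{Id}$ and $b^0=2a'x_0$, with $a'$ close enough to $a$ that $\|b^0\|<\bar b$.

In every case $x_i^*=x_0$ and $H_i=a_0\mathrm{Id}$ for some $a_0>0$. All the $u_{ij}$ equal one vector $u$, with $N(u)\ge(1-\varepsilon)L$.

By the Hahn–Banach theorem, choose $\bar v$ with $u^\top\bar v=N(u)$ and $|z^\top\bar v|\le N(z)$ for all $z$. Let the $\xi_t$ be independent with density $f$. For $\phi=(\alpha_j,h_j)_{j\le K}\in(\mathbb R\times\mathbb R^n)^K$, consider

$$
y_t=A_{s_t}^0x_t+b^0+\bar vZ_t,\qquad Z_t=\alpha_{s_t}+h_{s_t}^\top(x_t-x_0)+\xi_t .
$$

These instances are admissible for small $\phi$, and $x_c^*(\phi)$ is smooth. Differentiating the optimality condition at $\phi=0$ gives

$$
\partial x_c^*/\partial h_j=-\lambda p_{cj}\mathrm{Id},\qquad\lambda=N(u)/(2a_0).
$$

Choose a small closed ball $\mathcal B$ centered at $x_0$, and then a small neighborhood of $\phi=0$. We can arrange that, throughout the neighborhood, $x_c^*\in\mathcal B$, $H_c\succeq(1-\varepsilon)a_0\mathrm{Id}$, and

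$$
\Big\|\frac{\partial x_c^*}{\partial h_j}-\frac{\partial x_c^*}{\partial\alpha_j}(z-x_0)^\top+\lambda p_{cj}\mathrm{Id}\Big\|\le\varepsilon\lambda p_{cj}\qquad(z\in\mathcal B,\ p_{cj}>0). \tag{24}
$$

Fix an even density $\varpi$ of variance one with $I(\varpi)\le3/2$, whose square root is smooth and positive exactly on a bounded open interval. A smoothly truncated and rescaled Gaussian has these properties. Both priors below have independent coordinates that are scaled copies of $\varpi$, and both are supported in the chosen neighborhood.

Expectations now include the prior. Put

$$
Q=\mathbb E\sum_t\|x_t-x^*_{s_{t-1}}\|^2,\qquad G=\lambda n\sqrt{\kappa(P)T/I}.
$$

The worst-case regret is at least $(1-\varepsilon)a_0Q$, and $2a_0G=nN(u)\sqrt{\kappa(P)T/I}$. It therefore suffices to bound $Q/(2G)$ from below. We may assume $Q\le2G$.

*Step 3: splitting the regret.* Let $c(t)$ be the class of $s_{t-1}$, and let $T_c$ count the times with $c(t)=c$. Let $\tilde x_c$ be the projection onto $\mathcal B$ of the average input at those times, with $\tilde x_c=x_0$ if $T_c=0$. Since $x_c^*\in\mathcal B$, the obtuse-angle property of projections gives

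$$
\sum_{t:\,c(t)=c}\|x_t-x_c^*\|^2\ge\sum_{t:\,c(t)=c}\|x_t-\tilde x_c\|^2+T_c\|\tilde x_c-x_c^*\|^2 .
$$

Let $U_c$ be the expectation of the sum on the right, and let $W_c=\mathbb E\|\tilde x_c-x_c^*\|^2$. Chebyshev's inequality gives $\Pr(T_c<(1-\varepsilon)\pi_cT)=O(1/T)$. Hence

$$
Q\ge\sum_cU_c+(1-\varepsilon)T\sum_c\pi_cW_c-O(1). \tag{25}
$$

In particular, $W_c=O(T^{-1/2})$.

*Step 4: an information inequality.* The data consist of the policy's random seed, the states, and $Z_1,\dots,Z_T$. They determine all inputs. For fixed data, the joint density is proportional in $\phi$ to

$$
\Omega(\phi)=\operatorname{prior}(\phi)\prod_tf\big(Z_t-\alpha_{s_t}-h_{s_t}^\top(x_t-x_0)\big).
$$

Fix a class $c$ and deterministic numbers $\gamma_j\ge0$ that vanish when $p_{cj}=0$. Let $z\in\mathcal B$ be a point and $\Gamma$ an orthogonal projector of rank at least $k$. Both may depend on all the data. For the $l$th coordinate vector $\mathbf e_l$, let $\partial_l$ denote differentiation in the direction

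$$
\dot h_j=\gamma_j\Gamma\mathbf e_l,\qquad\dot\alpha_j=-\gamma_j(z-x_0)^\top\Gamma\mathbf e_l .
$$

For fixed data this direction is constant, and $\Omega$ is $C^2$ with compact support. Integrating by parts in $\phi$, and then integrating over the data, gives

$$
\mathbb E\big[(\tilde x_c-x_c^*)_l\,\partial_l\log\Omega\big]=\mathbb E\,\partial_l(x_c^*)_l,\qquad
\mathbb E(\partial_l\log\Omega)^2=-\mathbb E\,\partial_l^2\log\Omega .
$$

These expectations are finite because $Q<\infty$ and both $\iota$ and $\varpi\,(\log\varpi)''$ are bounded.

Sum both identities over $l$. By (24), the first sum has absolute value at least $(1-\varepsilon)\lambda k\sum_jp_{cj}\gamma_j$. The second sum equals $\sum_j\gamma_j^2B_{cj}$, where

$$
B_{cj}=\mathbb E\sum_{t:\,s_t=j}\iota(\xi_t)\|\Gamma(x_t-z)\|^2+B_{cj}^0 \tag{26}
$$

and $B_{cj}^0$ is the contribution of the prior of $(\alpha_j,h_j)$. For a prior that does not depend on $T$, $B_{cj}^0=O(1)$.

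Suppose that a nonnegative vector $\nu$, indexed by classes, satisfies $(\nu P)_j>0$ for all $j$ and

$$
B_{cj}\le I\,(\nu P)_j\qquad\text{whenever }p_{cj}>0. \tag{27}
$$

Take $\gamma_j=p_{cj}/(\nu P)_j$. The Cauchy–Schwarz inequality gives

$$
W_c\ge\frac{(1-\varepsilon)^2\lambda^2k^2}I\sum_j\frac{p_{cj}^2}{(\nu P)_j}.
$$

Write $|\nu|=\sum_c\nu_c$. Averaging over $c$ and using (4), we obtain

$$
T\sum_c\pi_cW_c\ge(1-\varepsilon)^2\Big(\frac kn\Big)^2\frac{G^2}{|\nu|}. \tag{28}
$$

*Step 5: the factor $1-d(P)/n$.* Assume $d(P)<n$, and use a fixed prior on all coordinates of $\phi$. For class $c$, take $z=\tilde x_c$. Let $\Gamma$ project onto the orthogonal complement of

$$
\{\tilde x_{c'}-\tilde x_c:\ c'\text{ overlaps }c\}.
$$

Then we may take $k=n-d(P)$. If $s_t=j$ and $p_{cj}>0$, the class $c(t)$ overlaps $c$, so $\Gamma(x_t-\tilde x_c)=\Gamma(x_t-\tilde x_{c(t)})$. Since $\iota\ge0$,

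$$
B_{cj}\le\mathbb E\sum_t1_{\{s_t=j\}}\iota(\xi_t)\|x_t-\tilde x_{c(t)}\|^2+O(1).
$$

Put $m_t=1_{\{s_t=j\}}\iota(\xi_t)-Ip_{c(t)j}$. Given $\phi$, these are bounded martingale differences. For each class $c'$, expand $\sum_{t:\,c(t)=c'}m_t\|x_t-\tilde x_{c'}\|^2$ about $x_{c'}^*$. There are three terms.

- The sum $\sum m_t\|x_t-x_{c'}^*\|^2$ has mean zero.
- The cross term has expectation $O(\sqrt{W_{c'}Q})=O(1)$, by Cauchy–Schwarz and martingale orthogonality.
- The term $\|\tilde x_{c'}-x_{c'}^*\|^2\sum m_t$ has expectation $O(\sqrt{W_{c'}T})=O(T^{1/4})$, because $\mathcal B$ is bounded.

Therefore $B_{cj}\le I\sum_{c'}U_{c'}p_{c'j}+O(T^{1/4})$. Since $(\pi P)_j=\pi_j>0$, condition (27) holds with $\nu_c=U_c+CT^{1/4}\pi_c$ for a constant $C$. By (25) and (28),

$$
Q+O(T^{1/4})\ge|\nu|+(1-\varepsilon)^3\Big(\frac kn\Big)^2\frac{G^2}{|\nu|}\ge2(1-\varepsilon)^{3/2}\Big(1-\frac{d(P)}n\Big)G .
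$$

*Step 6: the factor $1/8$.* Let $\nu^*$ attain (4), with its mass summed within classes. Every $\omega_j$ is positive, so every $(\nu^*P)_j$ is positive. Fix all $\alpha_j=0$, and give each coordinate of $h_j$ the prior variance

$$
\rho_j^2=\frac{\sqrt3\,n}{2IG\,(\nu^*P)_j}=O(T^{-1/2}).
$$

Apply Step 4 with $z=x_0$, $\Gamma=\mathrm{Id}$, and $k=n$. These directions do not move the $\alpha_j$. The prior contribution is

$$
B_{cj}^0=\frac{nI(\varpi)}{\rho_j^2}\le\sqrt3\,IG\,(\nu^*P)_j .
$$

Let $U_c'=\mathbb E\sum_{t:\,c(t)=c}\|x_t-x_0\|^2$. The first term of (26) equals $I(U'P)_j$, so (27) holds with $\nu=U'+\sqrt3\,G\nu^*$.

We have $x_c^*-x_0=-\lambda\sum_jp_{cj}h_j+O(T^{-1/2})$, and the stationary chain is independent of $\phi$. Hence

$$
\mathbb E\sum_t\|x_{c(t)}^*-x_0\|^2=T\lambda^2n\sum_j\omega_j\rho_j^2+O(T^{1/4})=\frac{\sqrt3}2G+O(T^{1/4}).
$$

It follows that $|U'|\le2Q+\sqrt3\,G+O(T^{1/4})$. By (25) and (28), the ratio $R=Q/G$ satisfies

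$$
R\,(2R+2\sqrt3)\ge(1-\varepsilon)^3-o(1).
$$

The left side is increasing in $R$ and is less than $0.992$ at $R=1/4$. Thus $Q/(2G)\ge1/8$ for small $\varepsilon$ and large $T$.

The error terms in Steps 5 and 6 do not depend on the policy. Letting $T\to\infty$ and then $\varepsilon\to0$ completes the proof. ∎
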